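# Optimal relaxed controls of generic smooth backward systems are essentially strict

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study relaxed controls of a backward stochastic differential equation in a Brownian filtration. The generator and the running cost are deterministic, smooth, and bounded with all their derivatives. The control set is compact and is a countable union of smooth manifolds. We prove that, outside a set of coefficients of infinite codimension, every optimal relaxed control has the trajectory and the cost of a strict control. If the noise is one-dimensional, it is itself strict. The exceptional set does not depend on the horizon, the terminal value or the initial cost, and no convexity is assumed. Three open sets of examples delimit the result: the relaxed maximum principle does not detect it, literal strictness fails for multidimensional noise, and the conclusion fails if the cost may contain one freely chosen scalar adapted process.

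**Keywords.** Backward stochastic differential equation, strict control, relaxed control, maximum principle, adjoint equation, transversality.

**AMS Subject Classification.** 93E20, 60H10, 49K45.

## 1 Introduction

Let $W$ be a $d$-dimensional Brownian motion and $U$ a compact subset of $\mathbb R^k$. A relaxed control $q$ is a progressively measurable process of probability measures on $U$. Its trajectory solves the $n$-dimensional backward stochastic differential equation (BSDE)

$$dy^q_t=\int_U b(t,y^q_t,z^q_t,a)\,q_t(da)\,dt+z^q_t\,dW_t,\qquad y^q_T=\xi, \tag{1}$$

and its cost is

$$J(q)=\mathbb E\Big[g(y^q_0)+\int_0^T\!\!\int_U h(t,y^q_t,z^q_t,a)\,q_t(da)\,dt\Big]. \tag{2}$$

The control is optimal if it minimizes $J$, and strict if $q_t$ is a Dirac mass for almost every $(t,\omega)$.

Dokuchaev and Zhou [11] obtained a maximum principle for strict controls of backward systems. Bahlali [1, Theorem 18] formulated it for relaxed controls and gave a proof by convex perturbation in [2]: an optimal $\mu_t$ is carried by the maximizers of the Hamiltonian. In the existence theory for forward-backward systems, strict optimal controls are obtained under convexity hypotheses. See Buckdahn et al. [9], Bahlali, Gherbal and Mezerdi [4], and Baghery et al. [3].

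For ordinary differential equations, Bonnard and Kupka [7] described the singular trajectories of generic single-input systems. Chitour, Jean and Trélat [10] showed that generic control-affine systems with several inputs and quadratic cost have no nontrivial minimizing singular trajectory. Our strategy of differentiating constraints and counting them comes from these works. Domínguez Corella and Wachsmuth [12] obtain bang-bang minimizers of a fixed affine problem under generic bounded measurable linear perturbations of its cost.

We ask how far the conclusion of [1, Theorem 18] can be strengthened. Suppose that $f=(b,h)$ is smooth and bounded with all its derivatives, and that $U$ is a countable union of smooth manifolds. Our main result, Theorem 10, says that for $f$ outside an exceptional set $\mathcal E$, and for **all** $T$, $\xi\in L^2$ and $g\in C^1$, every optimal relaxed control $\mu$ satisfies the following for almost every $(t,\omega)$:

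- the map $a\mapsto f(t,y^\mu_t,z^\mu_t,a)$ is constant on the support of $\mu_t$;
- if $d=1$, this support is a single point.

The smallness of $\mathcal E$ is expressed by a lower bound. In an explicit space of perturbations of degree $2N+1$ of any given $f$, the set $\mathcal E$ has codimension at least $N-c_0$, where $c_0$ depends only on $n,d,k$. Thus relaxation generically creates no new optimal trajectory. We do not assert that optimal controls exist.

The proof rests on a count. By varying $\xi$ one can produce any square integrable process $z$, so $nd$ free functions are available. When two control values are mixed, the maximum principle makes their Hamiltonians equal, which is one equation. We show that optimality imposes at least $nd+1$ equations, unless the two values give the same $f$. The difficulty is that $z$ and $\mu$ are only measurable in time and the equations may be degenerate, so they cannot be differentiated directly. We replace the stochastic trajectory by a smooth deterministic curve on which the equations hold to infinite order.

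We then give three open sets of examples with $U=\{-1,1\}$.

- For $n=d=1$, small $T$ and convex $g$, every relaxed control satisfies the maximum principle for some $\xi$, but exactly the strict ones are optimal for some $\xi$ (Theorem 12).
- For $d\ge2$, controls that are not Dirac masses can be optimal (Theorem 13).
- For all $n,d$, adding to the cost a suitable term $\mathbb E\int\eta_tu_t\,dt$, with $\eta$ scalar and adapted, gives an optimal relaxed control and no optimal strict control (Theorem 14). So one more free function is enough to defeat the count.

Section 2 fixes the setting. Section 3 derives the equations, Section 4 proves the lower bound, and Section 5 contains the examples.

Throughout, $C$ is a constant that may change from line to line, and $ze_j$ is the $j$-th column of the matrix $z$. A smooth function of a real variable is *flat* if it vanishes at $0$ with all its derivatives.

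## 2 Formulation of the problem

We work on $(\Omega,\mathcal F,\mathcal P)$ with the augmented natural filtration $(\mathcal F_t)$ of $W$.

**Definition 1.** The set $\mathcal R$ of relaxed controls consists of the progressively measurable processes with values in the probability measures on $U$. A progressively measurable $U$-valued process $u$ is identified with $\delta_{u_t}$ and is called a strict control.

We make the following assumptions.

**(H1)** The map $f=(b,h)$ belongs to the Fréchet space $\mathcal C$ of smooth maps $\mathbb R\times\mathbb R^n\times\mathbb R^{n\times d}\times\mathbb R^k\to\mathbb R^{n+1}$ that are bounded with all their derivatives. Moreover $g\in C^1(\mathbb R^n)$ and $\xi\in L^2(\mathcal F_T;\mathbb R^n)$.

**(H2)** The set $U$ is nonempty and compact. It is the union of the images of countably many smooth embeddings $\alpha:\mathbb R^\kappa\to\mathbb R^k$, called charts, where $\kappa\in\{0,\dots,k\}$ may depend on $\alpha$.

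Finite sets, polytopes, closed balls and all compact semialgebraic sets satisfy (H2). Equation (1) has a unique square integrable solution by [16].

For a function of $a$ and a measure $q$ we write $\varphi(q)=\int\varphi(a)\,q(da)$. As in [1], we treat the running cost as an extra coordinate. Put $P=(p,-1)$ and

$$H(t,y,z,p,a)=p\cdot b-h=\langle P,f(t,y,z,a)\rangle .$$

Define square matrices $M^j=M^j(t,y,z,a)$ of size $n+1$ by

$$M^0v=-(\nabla_y\langle v,f\rangle,0),\qquad M^jv=-(\nabla_{ze_j}\langle v,f\rangle,0),\quad 1\le j\le d .$$

When $\mu\in\mathcal R$ is fixed, $(y,z)$ denotes its trajectory. We write $f_t(a)=f(t,y_t,z_t,a)$, and similarly $M^j_t(a)$. With $W^0_t=t$, the adjoint equation of [1] is

$$dP_t=\sum_{j=0}^dM^j_t(\mu_t)P_t\,dW^j_t,\qquad P_0=(g_y(y_0),-1). \tag{3}$$

Its fundamental matrix $\Phi_t$ is invertible, and $P_t=\Phi_tP_0$. The relaxed maximum principle is the condition

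$$\langle P_t,f_t(\mu_t)\rangle=\max_{a\in U}\langle P_t,f_t(a)\rangle\qquad\text{a.e., a.s.} \tag{4}$$

**Definition 2.** A relaxed control $\mu$ is *essentially strict* if $f_t$ is constant on the support of $\mu_t$ for almost every $(t,\omega)$. For fixed $n,d,U$, the *exceptional set* $\mathcal E\subset\mathcal C$ consists of those $f$ for which, for some $T,\xi,g$, there is an optimal relaxed control that is not essentially strict (if $d\ge2$), or not strict (if $d=1$).

If $\mu$ is essentially strict, let $u_t$ be the lexicographically smallest point of the support of $\mu_t$. Then $f_t(u_t)=f_t(\mu_t)$, so the strict control $u$ has the same trajectory and cost as $\mu$.

The usual examples motivating relaxation are exceptional. For instance, take $U=\{-1,1\}$, $b=a$ on $U$, $h=\sin^2y$, and $\xi=g=0$.

## 3 Necessary optimality conditions for relaxed controls

### 3.1 Preliminary results

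We use the following case of [8, Proposition 3.2]. If $(Y,Z)$ solves a BSDE with a uniformly Lipschitz generator $F$, and $Y$ is bounded, then for $\theta\ge2$

$$\mathbb E\Big[\sup_t|Y_t|^\theta+\Big(\int_0^T|Z_t|^2dt\Big)^{\theta/2}\Big]\le C\,\mathbb E\Big[|Y_T|^\theta+\Big(\int_0^T|F(t,0,0)|\,dt\Big)^\theta\Big]. \tag{5}$$

**Lemma 3.** *Let $\mu,q\in\mathcal R$. Put $Y=y^q-y$, $Z=z^q-z$ and $D_t=(|Y_t|^2+|Z_t|^2)^{1/2}$. Let $\lambda_t\in[0,1]$ be the total variation distance between $q_t$ and $\mu_t$. Then $|Y|\le2T\sup|b|$, the supremum being over $a\in U$ and all $(t,y,z)$, and*

$$\mathbb E\Big[\sup_t|Y_t|^4+\Big(\int_0^T|Z_t|^2dt\Big)^2\Big]\le C\,\mathbb E\Big(\int_0^T\lambda_t\,dt\Big)^4. \tag{6}$$

*Moreover,*

$$\begin{aligned}J(q)-J(\mu)={}&g(y^q_0)-g(y_0)-g_y(y_0)\cdot Y_0\\&+\mathbb E\int_0^T\big[H(t,y_t,z_t,p_t,\mu_t)-H(t,y^q_t,z^q_t,p_t,q_t)+H_y\cdot Y_t+H_z\cdot Z_t\big]dt,\end{aligned} \tag{7}$$

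*with derivatives taken at $(t,y_t,z_t,p_t,\mu_t)$. The integrand differs from $\langle P_t,f_t(\mu_t)-f_t(q_t)\rangle$ by at most $C|P_t|(\lambda_tD_t+D_t^2)$, where $C$ depends only on the dimensions and the $C^2$ norm of $f$.*

**Proof.** The bound on $Y$ follows by taking conditional expectations in (1), and (6) follows from (5). Itô's formula for $p_t\cdot Y_t$, with $Y_T=0$, gives (7). The last assertion is Taylor's formula in $(y,z)$. ∎

For uniformly bounded progressive processes, write $\phi^i\Rightarrow\phi$ if $\int_0^t(\phi^i_s-\phi_s)\,ds\to0$ in probability for every $t$.

The chattering lemma [13] provides, for each $\mu\in\mathcal R$, strict controls $u^i$ with the following property. Outside one null set,

$$\int_0^T\varphi(t,u^i_t)\,dt\to\int_0^T\varphi(t,\mu_t)\,dt$$

for every bounded $\varphi$ that is measurable in $t$ and continuous in $a$. Let $(y^i,z^i)$ and $P^i$ be the trajectory and the adjoint process of $u^i$.

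**Lemma 4.** *We have*

$$\mathbb E\Big[\sup_t|y^i_t-y_t|^2+\int_0^T|z^i_t-z_t|^2dt\Big]\to0.$$

*Also $\varphi(t,y^i_t,z^i_t,u^i_t)\Rightarrow\varphi(t,y_t,z_t,\mu_t)$ for every bounded Lipschitz $\varphi$, and $J(u^i)\to J(\mu)$.*

**Proof.** Put

$$I^i_t=\int_0^t[b(s,y_s,z_s,u^i_s)-b(s,y_s,z_s,\mu_s)]\,ds.$$

These functions are uniformly bounded and uniformly Lipschitz in $t$, and almost surely tend to zero pointwise. Hence $\mathbb E\sup_t|I^i_t|^2\to0$.

The pair $(y^i-y-I^i,\ z^i-z)$ solves a BSDE with terminal value $-I^i_T$ and generator

$$F(t,Y,Z)=b(t,y_t+I^i_t+Y,z_t+Z,u^i_t)-b(t,y_t,z_t,u^i_t).$$

Since $|F(t,0,0)|\le C|I^i_t|$, estimate (5) gives the first assertion. The others follow from it and the chattering property. ∎

**Lemma 5.** *Let $A^{i,j}\Rightarrow A^j$, $0\le j\le d$, be matrix processes. Suppose that*

$$dX^i=\sum_{j=0}^dA^{i,j}X^i\,dW^j,\qquad dX=\sum_{j=0}^dA^jX\,dW^j,$$

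*with deterministic initial values $X^i_0\to X_0$. Then, weakly in $L^2(\Omega\times[0,T])$, we have $X^i\to X$, and $(\phi^i-\phi)X^i\to0$ whenever $\phi^i\Rightarrow\phi$.*

**Proof.** Uniformly in $i$, we have $\mathbb E\sup_t|X^i_t|^4\le C$ and $\mathbb E|X^i_t-X^i_s|^2\le C|t-s|$.

For the second assertion it suffices to show that $\int_0^t(\phi^i-\phi)X^i\,ds\to0$ in $L^1(\Omega)$ for each $t$. Freeze $X^i$ at the left endpoints of a partition of mesh $\varepsilon$. The error is at most $C\sqrt\varepsilon$ in $L^1$. Each of the finitely many remaining terms tends to zero by the Cauchy–Schwarz inequality.

If a subsequence of $X^i$ converges weakly to $X'$, it follows that $A^{i,j}X^i\to A^jX'$ weakly along it. Lebesgue and Itô integration are bounded linear operators on the progressive processes in $L^2$. Hence $X'$ solves the equation for $X$, and $X'=X$. ∎

**Remark 6.** Strong convergence of the adjoint processes, asserted in [1, Lemma 17], can fail. Take $n=d=1$, $U=\{-1,1\}$, $b=0$, $h=a\sin z$ and $\xi=g=0$. For the fair mixture $p=0$, whereas each $p^i=\int u^i\,dW$ is a Brownian motion.

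That chattering in a diffusion coefficient retains a variance term is classical; see [13], [5] and, for a recent treatment, [15]. We keep track of this term through second moments.

### 3.2 Invariant subspaces

**Theorem 7** (Necessary conditions). *Let $\mu$ be an optimal relaxed control. There is an adapted process $V_t$ of linear subspaces of $\mathbb R^{n+1}$ such that almost surely, for almost every $t$, the following hold.*

*(a) $P_t\in V_t$, and $V_t=\Phi_t\Phi_\sigma^{-1}V_\sigma$ for some rational $\sigma\in[0,t)$.*

*(b) For $\mu_t$-almost every $a$,*

$$f_t(a)-f_t(\mu_t)\perp V_t,\qquad \big(M^j_t(a)-M^j_t(\mu_t)\big)V_t\subset V_t\quad(1\le j\le d).$$

*(c) For $\mu_t$-almost every $a$, if $a=\alpha(w)$ in a chart, then the first partial derivatives of $f_t\circ\alpha$ at $w$ are orthogonal to $V_t$.*

**Proof.** *Step 1: the chattering controls almost maximize their Hamiltonians.* Let $v^i_t$ be a progressively measurable maximizer of $\langle P^i_t,f(t,y^i_t,z^i_t,\cdot)\rangle$ on $U$. Put

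$$\Gamma_i=\mathbb E\int_0^T\langle P^i_t,f(t,y^i_t,z^i_t,v^i_t)-f(t,y^i_t,z^i_t,u^i_t)\rangle\,dt\ge0 .$$

Apply Lemma 3 to $u^i$ and $q=(1-\varepsilon)\delta_{u^i}+\varepsilon\delta_{v^i}$. The values $y^i_0$ are deterministic and bounded, and $\mathbb E\sup_t|P^i_t|^4\le C$. Therefore

$$J(\mu)\le J(q)\le J(u^i)-\varepsilon\Gamma_i+o(\varepsilon),$$

uniformly in $i$. Letting $i\to\infty$ and then $\varepsilon\to0$ gives $\Gamma_i\to0$.

Put $G^i_t(a)=\max_{v\in U}\langle P^i_t,f_t(v)-f_t(a)\rangle\ge0$, and let $m=\mathcal P(d\omega)\,dt\,\mu_t(da)$. By Lemmas 4 and 5,

$$\int G^i\,dm=\Gamma_i+o(1)\to0. \tag{8}$$

*Step 2: second moments.* The matrix $P^i(P^i)^\top$ solves a linear equation. By Lemmas 4 and 5 it converges weakly to the solution of

$$\begin{aligned}dQ_t={}&\sum_{j=0}^d\big[M^j_t(\mu_t)Q_t+Q_tM^j_t(\mu_t)^\top\big]dW^j_t\\&+\sum_{j=1}^d\int_UM^j_t(a)Q_tM^j_t(a)^\top\mu_t(da)\,dt,\qquad Q_0=P_0P_0^\top .\end{aligned}$$

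In particular $Q_t$ is symmetric and nonnegative. Let $V_t$ be its range.

Suppose that $\psi(\omega,t,a)$ is bounded and measurable, and that $\langle P^i,\psi\rangle\to0$ in $L^1(m)$. The fourth moment bound gives convergence in $L^2(m)$. Hence $\int\langle Q\psi,\psi\rangle\,dm=0$, so $\psi\perp V_t$ for $m$-almost every $(\omega,t,a)$.

This applies to $\psi=f_t(a)-f_t(\mu_t)$, by (8) and the inequality $|\langle P^i,\psi\rangle|\le G^i_t(a)+G^i_t(\mu_t)$. We obtain the first part of (b).

Next fix a chart $\alpha$ and an integer $R$. Let $\psi=\partial_{w_l}(f_t\circ\alpha)(w)$ if $a=\alpha(w)$ with $|w|\le R$, and $\psi=0$ otherwise. Taking $v=\alpha(w\pm\varepsilon e_l)$ in the definition of $G^i$ gives

$$|\langle P^i_t,\psi\rangle|\le\varepsilon^{-1}G^i_t(a)+C\varepsilon|P^i_t|,\qquad0<\varepsilon\le1 .$$

So the same observation applies. There are countably many choices of $\alpha,l,R$, and (c) follows.

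*Step 3: invariance.* Put $B^j_t(a)=M^j_t(a)-M^j_t(\mu_t)$ and $K_t=\Phi_t^{-1}Q_t\Phi_t^{-\top}$. Itô's formula shows that $K$ is absolutely continuous, with

$$K'_t=\sum_{j=1}^d\int_U\Phi_t^{-1}B^j_t(a)\,Q_t\,B^j_t(a)^\top\Phi_t^{-\top}\,\mu_t(da)\ge0. \tag{9}$$

Thus the range of $K_t$ is nondecreasing and contains $P_0$. It is locally constant except at finitely many times. Since $V_t=\Phi_t\operatorname{ran}K_t$, this proves (a).

Take a time at which the range is locally constant and (9) holds. If $e\in\ker Q_t$, then $\Phi_t^\top e\in\ker K_s$ for $s$ near $t$, so $K'_t\Phi_t^\top e=0$. By (9), $B^j_t(a)^\top e\in\ker Q_t$ for $\mu_t$-almost every $a$. Let $e$ run through a basis of $\ker Q_t=V_t^\perp$. This gives $B^j_t(a)V_t\subset V_t$. ∎

## 4 A lower bound for the codimension of the exceptional set

### 4.1 A finite-dimensional system

Let $\mathbb G$ be the manifold of proper subspaces $V\subset\mathbb R^{n+1}$ not contained in $\mathbb R^n\times\{0\}$. When $d=1$, we add to it the isolated point $V=\mathbb R^{n+1}$.

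Write $r=\dim V$. The dimension of $\mathbb G$ at $V$ is $\gamma=r(n+1-r)\le n^2$. If $r\le n$, then $\gamma\ge n$. Consequently

$$r+d\gamma\ge nd+1\qquad\text{for every }V\in\mathbb G. \tag{10}$$

For a matrix $M$, let $[M]_V:V\to\mathbb R^{n+1}/V$ be the induced map. It is the tangent vector at $s=0$ of the curve $e^{sM}V$, and it vanishes exactly when $MV\subset V$.

Fix charts $\alpha,\tilde\alpha$ of dimensions $\kappa,\tilde\kappa$. Consider points $(t,y,V,z,w,\tilde w)$ with $V\in\mathbb G$ for which $a=\alpha(w)$ and $\tilde a=\tilde\alpha(\tilde w)$ are **distinct**. Omitting the arguments $(t,y,z)$, we call (S) the system

$$\begin{array}{ll}
\text{(S1)}&f(a)-f(\tilde a)\perp V,\\
\text{(S2)}&[M^j(a)-M^j(\tilde a)]_V=0\quad(1\le j\le d),\\
\text{(S3)}&\partial_w(f\circ\alpha)\perp V,\\
\text{(S4)}&\partial_{\tilde w}(f\circ\tilde\alpha)\perp V.
\end{array}$$

Cover $\mathbb G$ by countably many coordinate patches carrying analytic bases $(v_i)$ of $V$ and $(E_l)$ of $V^\perp$. In these bases, the four lines consist of $r$, $d\gamma$, $r\kappa$ and $r\tilde\kappa$ scalar equations.

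The entries of $[M^j]_V$ are

$$-\langle v_i,(\partial_{ze_j}f)\bar E_l\rangle,$$

where $\bar E_l$ consists of the first $n$ coordinates of $E_l$. The $\bar E_l$ are linearly independent, because $(0,\dots,0,1)\notin V^\perp$. Hence

$$\text{the linear map }\ \partial_{ze_j}f\longmapsto[M^j]_V\ \text{ is onto.} \tag{11}$$

We use five types of smooth curve germs $s\mapsto(t,y,V,z,w,\tilde w)(s)$ at $s=0$, each with its own equations. A dot denotes $d/ds$.

| Type | Restrictions on the curve | Equations | $\nu$ |
|---|---|---|---|
| 1 | $t,y,V,z$ constant; $\dot w(0)\ne0$; $\tilde w$ absent | (S3) | $\kappa-1$ |
| 2 | $t,y,V$ constant; $\dot z(0)\ne0$ | (S) | $nd-1+\kappa+\tilde\kappa$ |
| 3 | $t$ constant; $\dot y=ze_j$ for one $j$; $\dot y(0)\neq0$ | (S) and $\dot V=[M^j(a)]_V$ | $nd+\gamma+\kappa+\tilde\kappa$ |
| 4 | $t,y$ constant; $z=0$; $\dot{\tilde w}(0)\ne0$; either $\dot w(0)\ne0$ or $w$ constant | (S) | $\gamma+\kappa_*+\tilde\kappa-1$ |
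| 5 | $\dot t=1$; $z=0$ | (S) and $[M^1(a)]_V=0$ | $n+\gamma+\kappa+\tilde\kappa$ |

In type 4, $\kappa_*=0$ if $w$ is constant, and $\kappa_*=\kappa$ otherwise. In types 1, 2 and 4 we reparametrize so that one coordinate of $w$, $z$ or $\tilde w$, respectively, equals $s$ plus a constant. With this normalization, a curve is determined by its initial point and $\nu$ free scalar functions vanishing at $0$.

For $N\ge1$, let $\mathcal B_N$ be the set of $f\in\mathcal C$ for which some curve of one of these types satisfies its equations up to $O(s^N)$.

Let $\mathcal L_N\subset\mathcal C$ be the space of maps $e^{-|X|^2}\pi(X)$, where $X=(t,y,z,a)$ and $\pi$ is an $\mathbb R^{n+1}$-valued polynomial of degree at most $2N+1$. Put

$$c_0=1+n+n^2+nd+2k .$$

### 4.2 Preliminary results

**Lemma 8.** *The set $\mathcal B_N$ is a countable union of closed sets. For each $f\in\mathcal C$, the set $\{\ell\in\mathcal L_N:f+\ell\in\mathcal B_N\}$ has Hausdorff dimension at most $\dim\mathcal L_N-(N-c_0)$.*

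**Proof.** Fix the type, the charts, the coordinate patch and the remaining discrete choices. There are countably many possibilities. The $N$-jets of the normalized curves form a manifold $\Theta$ of dimension at most $c_0+\nu N$.

Let $\Psi(\vartheta,f)$ list the Taylor coefficients of orders $0,\dots,N-1$ of the equations along a curve with jet $\vartheta$. It is continuous on $\Theta\times\mathcal C$, and $\Theta$ is $\sigma$-compact. This proves the first assertion.

The map $\Psi$ is smooth in $\vartheta$ and affine in $f$. We claim that for each $\vartheta$,

$$\ell\in\mathcal L_N\longmapsto\Psi(\vartheta,f+\ell)\quad\text{has rank at least }(\nu+1)N. \tag{12}$$

Only the $N$-jets of $\ell$ at the initial points $(t,y,z,a)$ and $(t,y,z,\tilde a)$ matter. In type 1 there is only one point. The two points are distinct, and $\mathcal L_N$ realizes every pair of $N$-jets there. Indeed, let $\Lambda$ be affine, equal to $1$ at one point and $0$ at the other, and use

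$$\pi=\Lambda^{N+1}\pi_1+(1-\Lambda)^{N+1}\pi_2,\qquad\deg\pi_i\le N.$$

Since the charts are embeddings, we may therefore treat $\ell$ as two independent arbitrary germs, one in $(t,y,z,w)$ and one in $(t,y,z,\tilde w)$. It suffices to show that at least $\nu+1$ of the scalar equations can be given arbitrary smooth residuals along the curve.

We use an elementary observation. If a coordinate $x_1$ has nonzero velocity on a curve, the curve is locally a graph $x_i=\theta_i(x_1)$, $i\ge2$. Consider the function

$$c_1(x_1)+\sum_{i\ge2}c_i(x_1)\big(x_i-\theta_i(x_1)\big).$$

On the curve its value is $c_1$, its derivative in $x_i$ is $c_i$ for $i\geq2$, and its derivative in $x_1$ is $c_1'-\sum_{i\ge2}c_i\theta_i'$. So along the curve we can prescribe all derivatives in $x_i$, $i\ge2$, together with either the value or the derivative in $x_1$.

Combine this with (11), choosing first the germ near $a$ and then the germ near $\tilde a$.

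- *Type 1.* Take for $x_1$ a coordinate of $w$. We prescribe (S3), which has $r\kappa\ge\nu+1$ components.
- *Type 2.* Take a coordinate of $z$. We prescribe (S3) and (S4). If $r\le n$ we also prescribe (S2), with $d\gamma\ge nd$ components. If $r=n+1$, then $d=1$, and we instead prescribe (S1), with $n+1>nd$ components.
- *Types 3 and 5.* Take a coordinate of $y$, or $t$, respectively. The values and all derivatives in $z,w,\tilde w$ are free. We prescribe all $r+d\gamma+\gamma+r(\kappa+\tilde\kappa)$ components. By (10), this number is at least $\nu+1$.
- *Type 4.* If $w$ moves, use one of its coordinates to prescribe (S3). Then use a coordinate of $\tilde w$ to prescribe (S2) and (S4). This gives $d\gamma+r(\kappa_*+\tilde\kappa)\ge\nu+1$ components.

This proves (12). By the implicit function theorem, the zeros of $(\vartheta,\ell)\mapsto\Psi(\vartheta,f+\ell)$ lie in countably many submanifolds of dimension at most

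$$c_0+\nu N+\dim\mathcal L_N-(\nu+1)N.$$

Projection onto $\mathcal L_N$ does not increase Hausdorff dimension. ∎

The next lemma replaces a nondegeneracy assumption. Its proof uses the classical device of Jacobian extensions, as in Boardman [6] and Wilkie [18].

**Lemma 9.** *Let $F(x,v)$ be a smooth vector-valued map on an open subset of $\mathbb R^{l_0}\times\mathbb R^l$.*

*(i) There are countably many smooth maps $\phi$, from open subsets of $\mathbb R^{l_0}$ to $\mathbb R^l$, with the following property. At every zero $(x,v)$ of $F$, either $v=\phi(x)$ for one of them, or there is a smooth curve with $v(0)=v$ and $\dot v(0)\ne0$ for which $F(x,v(s))$ is flat.*

*(ii) If the variable $x$ is absent, there is a Lebesgue null set $\mathcal N\subset\mathbb R$ with the following property. Through every zero $v$ with $v_1\notin\mathcal N$ passes a smooth curve with $\dot v_1(0)\ne0$ for which $F(v(s))$ is flat.*

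**Proof.** Let $\mathcal A$ be the ring generated over $\mathbb Z$ by $1$, the components of $F$, and all their derivatives in $v$. It is countable.

Fix a zero of $F$, and let $\mathcal I$ consist of the elements of $\mathcal A$ vanishing there. Choose a tuple $\psi=(\psi_1,\dots,\psi_\rho)$ from $\mathcal I$ whose $v$-gradients at this point form a basis of the span of all $v$-gradients of elements of $\mathcal I$.

Cramer's rule gives $l-\rho$ vector fields in the $v$ variables, with coefficients in $\mathcal A$, whose values at the point form a basis of $\ker\partial_v\psi$. Let $X$ be one of them. For $\varphi\in\mathcal I$, the function $X\varphi$ lies in $\mathcal A$ and vanishes at the point. So $X\mathcal I\subset\mathcal I$. By iteration, $F$ is flat on the integral curve of $X$ through the point.

If $\rho<l$, this gives the curve in (i). If $\rho=l$, the point belongs to $\{\psi=0,\ \det\partial_v\psi\ne0\}$. This set is covered by countably many smooth graphs over $x$, and there are countably many tuples $\psi$. This proves (i).

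For (ii), let $\mathcal N$ be the union, over all finite tuples $\psi$ from $\mathcal A$, of the critical values of $v_1$ on the manifold $\{\psi=0,\ d\psi\text{ onto}\}$. It is null by Sard's theorem. If $v_1\notin\mathcal N$, one of the fields above has $Xv_1\ne0$ at the point. ∎

By using countable atlases, we may apply the lemma on manifolds.

### 4.3 The main result

**Theorem 10** (Infinite codimension). *Assume (H1) and (H2). For every $f\in\mathcal C$ and $N\ge1$,*

$$\dim_H\{\ell\in\mathcal L_N:f+\ell\in\mathcal E\}\le\dim\mathcal L_N-(N-c_0).$$

*The set $\mathcal E$ is meagre, and its complement is prevalent in the sense of [14]. For $f\notin\mathcal E$ and all $T,\xi,g$, every optimal relaxed control is essentially strict, and it is strict if $d=1$.*

**Proof.** We show that $\mathcal E\subset\mathcal B_N$ for every $N$. The dimension bound then follows from Lemma 8. For $N>c_0$, that lemma also shows that $\mathcal B_N$ is an $F_\sigma$ set meeting every translate of $\mathcal L_N$ in a null set. Such a set has empty interior, so it is meagre, and its complement is prevalent.

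Let $f\notin\mathcal B_N$. Then no curve of the five types satisfies its equations up to a flat error. Fix $T,\xi,g$ and an optimal $\mu$.

*Step 1: the solutions of (S) lie on countably many graphs.* Write $x=(t,y,V)$. Apply Lemma 9(i) to (S3), with unknown $w$. Since type 1 is excluded, every solution has $w=\phi(x,z)$ with $\phi$ in a countable family. In the same way (S4) gives $\tilde w=\tilde\phi(x,z)$.

Substitute each such pair into (S), on the open set where $a\ne\tilde a$, and apply Lemma 9(i) with unknown $z$. Since type 2 is excluded, $z=\zeta(x)$ with $\zeta$ in a countable family. We add the zero map to this family.

Thus every solution of (S) satisfies

$$(z,w,\tilde w)=\chi(x):=\big(\zeta(x),\ \phi(x,\zeta(x)),\ \tilde\phi(x,\zeta(x))\big)$$

for one of countably many smooth local maps $\chi$. When $z=0$, we may take $\zeta\equiv0$.

For each $\chi$ and $j\in\{1,\dots,d\}$, define a vector field on the domain of $\chi$ by

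$$X_{\chi,j}(x)=\big(0,\ ze_j,\ [M^j(t,y,z,\alpha(w))]_V\big),\qquad(z,w,\tilde w)=\chi(x).$$

Let $\mathcal H$ be the countable family of functions $X_{\chi,j}^l\rho$, $l\ge0$. Here $\rho$ is either a coordinate of $\chi$ or a scalar equation of (S) evaluated at $(x,\chi(x))$.

Finally, apply Lemma 9(ii) to the equations of type 5, with $z=0$ and first coordinate $t$. Since type 5 is excluded, these equations have no solution with $t$ outside a deterministic null set $\mathcal N$.

*Step 2: tangency.* Let $V_t$ be given by Theorem 7, and put $x_t=(t,y_t,V_t)$. We claim that almost surely, for almost every $t$, for all $\rho\in\mathcal H$ defined near $x_t$ and all $j\in\{1,\dots,d\}$,

$$\rho(x_t)=0\quad\Longrightarrow\quad d\rho(x_t)\cdot\big(0,\ z_te_j,\ [M^j_t(\mu_t)]_{V_t}\big)=0. \tag{13}$$

Using countably many cutoffs, we may suppose that $\rho$ is globally defined and smooth. For rational $\sigma$, the process

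$$R_t=\rho(t,y_t,\Phi_t\Phi_\sigma^{-1}V_\sigma),\qquad t\ge\sigma,$$

is a continuous semimartingale. The occupation times formula [17, Chapter VI] gives $\int\mathbf 1_{\{R_t=0\}}\,d\langle R\rangle_t=0$. So its $dW^j$ coefficients vanish almost everywhere on $\{R_t=0\}$.

At times when $V_t=\Phi_t\Phi_\sigma^{-1}V_\sigma$, these coefficients are the derivatives appearing in (13). The claim follows from Theorem 7(a).

*Step 3: mixing produces an excluded curve.* Fix $(t,\omega)$ with $t\notin\mathcal N$ at which (13) and the conclusions of Theorem 7 hold. Let $U_t$ be a set of full $\mu_t$-measure on which parts (b) and (c) of that theorem hold.

Suppose that $U_t$ contains distinct points $a,\tilde a$, and that either $f_t(a)\ne f_t(\tilde a)$ or $d=1$. Then $V_t\in\mathbb G$, because $V_t$ contains $P_t$ and is orthogonal to $f_t(a)-f_t(\tilde a)$. Write $a=\alpha(w)$ and $\tilde a=\tilde\alpha(\tilde w)$. By Theorem 7, $(x_t,z_t,w,\tilde w)$ solves (S).

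Choose $\chi$ as in Step 1. If $z_t\ne0$, choose $j$ with $z_te_j\ne0$. If $z_t=0$, choose $\zeta\equiv0$ and $j=1$. Put $X=X_{\chi,j}$.

Theorem 7(b) gives $[M^j_t(a)]_{V_t}=[M^j_t(\mu_t)]_{V_t}$. Hence (13) reads

$$\rho(x_t)=0\quad\Longrightarrow\quad(X\rho)(x_t)=0 .$$

Let $x(s)$ be the integral curve of $X$ with $x(0)=x_t$, and lift it to $(x(s),\chi(x(s)))$. Iterating the last implication gives two facts:

- (S) holds on this curve up to a flat error;
- each of $w(s)$ and $\tilde w(s)$ either has nonzero velocity at $0$ or is constant up to a flat error.

There are three cases.

*Case A: $z_t\ne0$.* The lifted curve is of type 3, which is excluded.

*Case B: $z_t=0$, and one of $w,\tilde w$ has nonzero velocity.* Since (S) is symmetric, we may suppose that it is $\tilde w$. If $\dot w(0)=0$, replace $w(s)$ by $w(0)$, which changes the equations by a flat error. We obtain a curve of type 4, which is excluded.

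*Case C: $z_t=0$, and both velocities vanish.* Put $M=M^1_t(a)$. Then $\dot V=[M]_V$ up to a flat error, so $V(s)$ agrees with $e^{sM}V_t$ to infinite order. Thus (S) holds at $(t,y_t,e^{sM}V_t,0,w,\tilde w)$ up to a flat error. These equations are analytic in $s$, so they hold exactly on some interval $|s|<\varepsilon$.

The conditions in (S) are preserved under sums of subspaces. They therefore hold for

$$\widehat V=\sum_{|s|<\varepsilon}e^{sM}V_t .$$

Differentiation in $s$ shows that $M\widehat V\subset\widehat V$. Also $\widehat V\in\mathbb G$, for the same reason as $V_t$. So the equations of type 5 have a solution at time $t$, contrary to $t\notin\mathcal N$.

No such pair $a,\tilde a$ exists. Hence $f_t$ is constant on $U_t$, and by continuity on the support of $\mu_t$. If $d=1$, then $U_t$ is a single point. Thus $f\notin\mathcal E$. ∎

**Remark 11.** By Lemma 4, the strict and relaxed problems have the same value. For $f\notin\mathcal E$ they therefore have the same optimal trajectories, and one has a solution if and only if the other does.

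## 5 Examples

In this section $U=\{-1,1\}$ and $\Delta=f(\cdot,1)-f(\cdot,-1)$. Formulas for $f$ are prescribed for $a\in U$ and extended to elements of $\mathcal C$.

In each example we solve the state equation forward in time with a bounded process $z$, and then set $\xi=y_T$. By uniqueness, the resulting pair is the solution of (1).

### 5.1 The maximum principle does not detect strictness

**Theorem 12.** *Let $n=d=1$. There are a nonempty open set $\mathcal O\subset\mathcal C$ and $T_0>0$ such that the following hold for $f\in\mathcal O$, $T\le T_0$ and convex $g\in C^1$.*

*(i) Every relaxed control satisfies (4) for some $\xi$.*

*(ii) A relaxed control is optimal for some $\xi$ if and only if it is strict.*

**Proof.** Let $\mathcal O$ be a small $C^2$ neighbourhood of $f^0=a(\cos z,\sin z)$. For $f\in\mathcal O$, the vectors $\Delta$ and $\Delta_z$ are linearly independent everywhere. For $P=(p,-1)$, the function $\langle P,\Delta\rangle/|P|$ is uniformly close, together with its $z$-derivative, to $2\sin(\arctan p-z)$.

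(i) The equation $\langle P,\Delta\rangle=0$ has a unique solution $z=\zeta(t,y,p)$ within distance $1$ of $\arctan p$. This solution is smooth and bounded.

Given $\mu$, solve the state and adjoint equations forward with $z_t=\zeta(t,y_t,p_t)$, $y_0=0$ and $p_0=g'(0)$. The coefficients are locally Lipschitz with linear growth. Along the solution the Hamiltonian is constant on $U$, so (4) holds.

(ii) Suppose that $\mu$ is optimal and charges both points on a set of positive measure. At almost every point of this set, Theorem 7 gives $V_t\perp\Delta$, and so $V_t=\mathbb RP_t$. The invariance condition gives $(\langle P_t,\Delta_z\rangle,0)\in\mathbb RP_t$, which forces $\langle P_t,\Delta_z\rangle=0$. Thus $P_t$ is orthogonal to both $\Delta$ and $\Delta_z$, a contradiction.

Conversely, let $u$ be strict. Solve forward from the same initial values with

$$z_t=\arctan p_t-\tfrac\pi2u_t.$$

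Then $\langle P_t,f_t(u_t)-f_t(-u_t)\rangle\ge|P_t|$. For $q\in\mathcal R$, use the notation of Lemma 3, so that $\lambda_t=q_t(\{-u_t\})$. That lemma and the convexity of $g$ give

$$J(q)-J(u)\ge\mathbb E\int_0^T|P_t|\big(\tfrac12\lambda_t-CD_t^2\big)dt. \tag{14}$$

Here and in the rest of this proof, $C$ is independent of $T$, $g$ and $f\in\mathcal O$.

The drift and diffusion coefficients of $|P_t|$ are bounded by $C|P_t|$. Itô's formula for $e^{t/T}|P_t|Y_t^2$ therefore yields

$$\mathbb E\int_0^Te^{t/T}|P_t|\Big[\frac{Y_t^2}T+Z_t^2-C|Y_t|(D_t+\lambda_t)\Big]dt\le0 .$$

For small $T$ the bracket is at least $\frac12D_t^2-CT\lambda_t^2$. Hence

$$\mathbb E\int_0^T|P_t|D_t^2\,dt\le CT\,\mathbb E\int_0^T|P_t|\lambda_t\,dt.$$

By (14), $u$ is optimal when $T$ is small enough. ∎

### 5.2 Literal strictness needs one-dimensional noise

**Theorem 13.** *Let $d\ge2$ and $n\ge1$. There is a nonempty open set of $f\in\mathcal C$ such that, for every $T$ and $g$, some $\xi$ makes all relaxed controls optimal.*

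**Proof.** Since $nd\ge n+1$, we may select $n+1$ distinct entries $z_{(1)},\dots,z_{(n+1)}$ of $z$. Put

$$f^0=a(\sin z_{(1)},\dots,\sin z_{(n+1)}).$$

For $f$ close to $f^0$, the implicit function theorem gives a bounded Lipschitz map $\zeta(t,y)$ with $\Delta(t,y,\zeta(t,y))=0$. Solve

$$dy_t=b(t,y_t,\zeta(t,y_t),1)\,dt+\zeta(t,y_t)\,dW_t,\qquad y_0=0,$$

and put $\xi=y_T$. Every relaxed control has this trajectory, and all have the same cost. ∎

### 5.3 One more free process restores mixing

For a bounded progressive real process $\eta$, put

$$J_\eta(q)=J(q)+\mathbb E\int_0^T\eta_tv_t\,dt,\qquad v_t=\int_Ua\,q_t(da).$$

**Theorem 14.** *Let $n,d\ge1$, $T>0$ and $g=0$. There is a nonempty open set of $f\in\mathcal C$ with the following property. For some $\xi$ and some bounded progressive $\eta$, the control $\mu_t=\frac12(\delta_{-1}+\delta_1)$ minimizes $J_\eta$ over $\mathcal R$, and no strict control attains the same cost.*

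**Proof.** For $a\in U$, write $f=f^e+af^o$ and $H=H^e+aH^o$.

Choose a smooth compactly supported $\beta:\mathbb R^n\to\mathbb R^n$ with $|\beta|\le1$, equal to $e_1$ near $0$ and to $x-e_1$ near $x=e_1$. For small $\varepsilon>0$, choose $f^\varepsilon\in\mathcal C$ with

$$b^e=0,\qquad b^o=\beta(\varepsilon ze_1),$$

and, for $|y|\le4T+2$,

$$h^e=|y|^2,\qquad h^o=-y_1+\varepsilon\sum_{i,j}\cos z_{ij}.$$

We take $f$ in a neighbourhood of $f^\varepsilon$ that is sufficiently small in terms of $\varepsilon$. In particular $|b|\le2$ for $a\in U$. Constants in $O(\varepsilon)$ depend only on $n,d,T$.

*Construction.* Let $\mathcal K=[0,T]\times\{|y|\le1,\ |p|\le1\}$. For $f^\varepsilon$, the point $z=0$ is a nondegenerate critical point of $H^o$. So near $\mathcal K$ the equation $H^o_z=0$ has a smooth solution $z=\zeta(t,y,p)$, which tends to $0$ in $C^2(\mathcal K)$ as $f\to f^\varepsilon$.

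At $z=\zeta$, both $B=b^o$ and $H^o_y$ tend to $e_1$ in $C^2(\mathcal K)$. Put $E=H^o_y-B$ and

$$\Sigma=I+\frac{EB^\top+BE^\top}{|B|^2}-\frac{(E\cdot B)\,BB^\top}{|B|^4}.$$

The matrix $\Sigma$ is symmetric, satisfies $\Sigma b^o=H^o_y$, and tends to $I$ in $C^2(\mathcal K)$.

Solve the state and adjoint equations for $\mu$ forward from $(y,p)=(0,0)$, with $z=\zeta$. Let $\tau$ be the first time that $|y|$ or $|p|$ reaches $1$, capped at $T$. Then $\tau>0$ almost surely.

After $\tau$, take for $z$ a bounded Lipschitz solution $\widehat\zeta(t,y)$ of $b^o=0$. Such a solution exists with first column near $e_1/\varepsilon$ and the other columns zero. Put

$$\xi=y_T,\qquad\eta_t=H^o(t,y_t,z_t,p_t).$$

The process $\eta$ is bounded, because $|p|\le1$ before $\tau$ and $b^o=0$ afterwards.

*Optimality.* Let $q\in\mathcal R$, with the notation of Lemma 3. Then $|Y|\le4T$. Since $b^o=0$ along the trajectory after $\tau$, uniqueness for (1) gives $Y=Z=0$ on $[\tau,T]$.

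Before $\tau$ we have $H^o_z=0$. Formula (7) and Taylor's formula give

$$J_\eta(q)-J_\eta(\mu)=\mathbb E\int_0^\tau\big[|Y_t|^2-v_tH^o_y\cdot Y_t+O(\varepsilon)D_t^2\big]dt. \tag{15}$$

The drift of $Y$ is $v_tb^o(t,y_t,z_t)+O(\varepsilon)D_t$. Put $\Sigma_t=\Sigma(t,y_t,p_t)$. Up to time $\tau$, the matrix $\Sigma_t-I$ and the drift and diffusion coefficients of $\Sigma_t$ are all $O(\varepsilon)$. Itô's formula for $\frac12\langle\Sigma_tY_t,Y_t\rangle$ therefore gives

$$0=\tfrac12\langle\Sigma_0Y_0,Y_0\rangle+\mathbb E\int_0^\tau\big[v_tH^o_y\cdot Y_t+\tfrac12|Z_t|^2+O(\varepsilon)D_t^2\big]dt .$$

Adding this to (15), we obtain for small $\varepsilon$

$$J_\eta(q)-J_\eta(\mu)\ge\tfrac14\,\mathbb E\int_0^\tau D_t^2\,dt .$$

Thus $\mu$ is optimal. If $q$ has the same cost, then $Y=Z=0$, so $v_tb^o=0$ almost everywhere. Before $\tau$ the vector $b^o$ is close to $e_1$, so $v_t=0$ there. Hence $q$ is not strict. ∎
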